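# Number of unstable collective modes in the shot-noise mean field model of a sparse balanced network of quadratic integrate-and-fire neurons with strong kicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At moderate currents, the shot-noise mean field equation of a sparse inhibitory network of quadratic integrate-and-fire neurons is well approximated with two circular cumulants. We ask how many collective variables it needs when the current is small. Let $K\ge1$ be the in-degree and $\alpha$ the synaptic kick divided by the square root of the current. In the limit $\ln(1+K)/\alpha\to0$ we prove, uniformly in $K$, that the number of unstable eigenvalues of the asynchronous state is asymptotic to $\alpha\Theta$, where $\Theta$ solves an explicit scalar equation. At fixed $K$ this number diverges as the inverse fourth root of the current. No model with fewer variables, depending continuously on the density, reproduces the firing rate for all initial states near the asynchronous one. For large $\alpha$, with $K$ treated as a real parameter, periodic solutions branch off near arbitrarily high multiples of the single-neuron frequency. Their stability is not addressed.

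## 1 Introduction

Sparse balanced networks of quadratic integrate-and-fire neurons (QIFs) can oscillate collectively because of their own synaptic fluctuations [1]. When the synaptic pulses are not small, these fluctuations have to be treated as a shot noise [2,3]. The exact firing-rate equations based on the Ott–Antonsen Ansatz [4,5] then fail. Ageeva and Goldobin [6] used circular cumulants [7] to derive a replacement with four real variables. They found it accurate well beyond the domain of the diffusion approximation, and took this as evidence that the collective dynamics is low dimensional.

For very small currents the available information is numerical. Goldobin, di Volo and Torcini [2] found the asynchronous state unstable at low in-degree. They also noticed many nearly undamped eigenmodes and expected these to affect the dynamics. In [3] the resulting oscillations were attributed to cluster activation. We know of no proof of this instability, and of no estimate of the number of modes involved. Here we ask whether this number is bounded over the parameter plane, as it must be if a reduction of fixed size is to work everywhere.

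We study the mean field model of [2,3,6] for the density of the membrane potential $V$:

$$\partial_tP=-\partial_V[(I+V^2)P]+K\nu\,[P(V+a,t)-P(V,t)].\tag{1}$$

Here $\nu=\lim_{V\to\infty}V^2P$ is the firing rate, $I=i_0\sqrt K>0$ the current, and $a=g_0/\sqrt K>0$ the inhibitory kick. The dimensionless parameters are $K$ and $\alpha=a/\sqrt I=g_0/(K^{3/4}\sqrt{i_0})$. We consider the strong-kick limit

$$K\ge1,\qquad \frac{\ln(1+K)}{\alpha}\to0,\tag{2}$$

in which $K$ may stay fixed or grow. We determine the asymptotics of the number $N_u$ of eigenvalues with positive real part. For fixed $K$ the answer is

$$N_u\sim\sqrt{\frac{2\alpha}{\pi}(K+1)\ln(K+1)}\;\propto\;(g_0^2/i_0)^{1/4}.\tag{3}$$

In Section 2 we describe the time-independent state, and in Section 3 we derive its exact characteristic equation. Section 4 locates all roots that can be unstable, and Section 5 gives their growth rates. In Section 6 we count them (Theorem 1). Section 7 contains the consequences for reductions and periodic regimes (Theorems 2 and 3). Section 8 concludes.

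## 2 Continuity equation and time-independent state for strong kicks

We use a rescaled version of the genuine phase of [2,6]. Put $V=-\sqrt I\cot x$ with $x\in\mathbb R/\pi\mathbb Z$, and $\tau=\sqrt I\,t$. A neuron moves with unit speed and fires at $x=\pi\equiv0$. A kick sends $x$ to $\kappa(x)$, where

$$\cot\kappa=\cot x+\alpha,\qquad \kappa'=(1+\alpha\sin2x+\alpha^2\sin^2x)^{-1}.$$

Equation (1) becomes

$$\partial_\tau w+\partial_xw=K\tilde\nu\,(Tw-w),\qquad \tilde\nu=w(0,\tau),\tag{4}$$

where $T$ is defined by $\int f\,Tw=\int(f\circ\kappa)\,w$. Integrals without limits are over $[0,\pi]$. We work with continuous periodic functions and the uniform norm.

In Sections 2–6, $C$ and the constants in $O(\cdot)$ are independent of $K$ and $\alpha$. All estimates hold once $\ln(1+K)/\alpha$ is small enough.

Let $\varepsilon=1/\alpha$ and $J=(\pi-2\varepsilon,\pi]$. The formulas for $\kappa$ give three properties.

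**(i)** $\kappa$ is increasing and $\kappa(x)\le x$. Outside $J$ one has $\cot x\ge-\alpha/2$, whence
$$\kappa\le2\varepsilon,\qquad|\kappa-\varepsilon|\le\frac{C\varepsilon^2}{\varepsilon+\min(x,\pi-x)}.$$

**(ii)** $\kappa'$ has one maximum and one minimum on the circle and decreases on $[0,\pi/4]$. Also $\kappa'\ge(1+\alpha x)^{-2}$, and $\kappa'\le1/2$ on $[\varepsilon,\pi-3\varepsilon]$.

**(iii)** Write $x=\varepsilon X$ for $X>0$ and $x=\pi+\varepsilon X$ for $X<0$. As $\varepsilon\to0$, $\alpha\kappa\to X/(1+X)$ if $X>0$ or $X<-1$. If $-1<X<0$, then $\alpha(\kappa-\pi)\to X/(1+X)$.

For a prescribed kick rate $R>0$, a stationary density is a fixed point of $R(R+\partial_x)^{-1}T$. This operator is compact, strongly positive and preserves the integral. By the Krein–Rutman theorem, it has a unique normalized fixed point $w_R$, which is positive and continuous in $R$.

The number $w_R(0)$ is the mean firing rate under Poissonian kicks. Additional kicks can only lower the unwrapped phase, by (i), so $w_R(0)$ is nonincreasing in $R$. Thus the self-consistency condition $R=Kw_R(0)$ has at most one solution.

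Set $\rho=\varepsilon R$ and $\Psi=e^{Rx}w_R/R$ on $[0,\pi]$. Then $\Psi'=e^{Rx}Tw_R>0$, and

$$(e^{\pi R}-1)\Psi(0)=\int e^{R\kappa}w_R .$$

The right side is at least $1$. Treating $J$ separately shows that it is at most $e^{2\rho}+2\rho\,e^{\pi R}\Psi(0)$. Hence, for small $\rho$,

$$1+1/\Psi(0)\le e^{\pi R}\le(1+C\rho)\,(1+1/\Psi(0)).$$

It follows that $\Psi(0)\ge1/K$ at $R=\pi^{-1}\ln(1+K)$, and $\Psi(0)<1/K$ when $R$ is larger by one. So (4) has exactly one stationary probability density, the asynchronous state. From now on $w$, $R$, $\rho$ and $\Psi$ refer to it. We have

$$1+K\le e^{\pi R}\le(1+C\rho)(1+K),\qquad 1/K=\Psi(0)\le\Psi\le C.\tag{5}$$

In particular $R>0.22$, $\varepsilon\le5\rho$, and $\rho\to0$ in the limit (2).

## 3 Characteristic equation for perturbations

On complex functions with zero integral, the linearization of (4) is

$$\mathcal Lh=Ah+\frac KR\,h(0)\,w',\qquad A=-\partial_x+R(T-1).$$

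Both operators have compact resolvent. We write

$$s=R+\lambda,\qquad\sigma=\operatorname{Re}s,\qquad\theta=\varepsilon\operatorname{Im}\lambda,$$

and assume $\operatorname{Re}\lambda\ge-0.1$, so that $\sigma\ge R/2$.

### 3.1 A bound valid at all frequencies

Let $c\in\mathbb C$, and let $\phi$ be a periodic solution of

$$\phi'+s\phi=T\mu,\qquad\mu=R\phi+cw.\tag{6}$$

The function $\Phi=e^{sx}\phi$ on $[0,\pi]$ satisfies

$$\Phi(x)=\Phi(0)+\int_0^{\kappa^{-1}(x)}e^{s\kappa}\mu,\qquad(e^{\pi s}-1)\Phi(0)=M:=\int e^{s\kappa}\mu .\tag{7}$$

Put
$$S=\max|\Phi|,\quad U=\int|\Phi'|=\int e^{\sigma\kappa}|\mu|,\quad E=\int e^{\sigma\kappa}w,\quad m=\int\mu.$$
We show that

$$S+U\le C(|m|+|c|E).\tag{8}$$

By (i), $R\int e^{\sigma(\kappa-x)}dx\le4\rho+R/\sigma\le3$, so $U\le3S+|c|E$.

The integral of $e^{s(\kappa-x)}$ over any subinterval is $O(\varepsilon+1/|s|)$. To see this, integrate by parts on $[\varepsilon,\pi-3\varepsilon]$, where $1/(1-\kappa')$ has bounded size and variation by (ii), and bound the integrand by $1$ elsewhere. A second integration by parts gives, for every $y\in[0,\pi]$,

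$$\Big|R\int_0^ye^{s\kappa}\phi\Big|\le C\Big(\rho+\frac R{|s|}\Big)(S+U).\tag{9}$$

Suppose $\varepsilon|s|\ge\sqrt\rho$, so that $R/|s|\le\sqrt\rho$. Since $|e^{\pi s}-1|$ is bounded below, (7) and (9) give $S\le C|c|E+C\sqrt\rho\,(S+U)$. This proves (8) in that case.

Suppose $\varepsilon|s|<\sqrt\rho$. Outside $J$ we have $|e^{s\kappa}-1|\le2\sqrt\rho\,e^{\sigma\kappa}$, while $\int_Je^{\sigma\kappa}|\mu|\le2\rho S+|c|E$. For $x\ge2\varepsilon$ the upper limit in (7) is at least $\pi-2\varepsilon$. Comparing both integrals in (7) with $m$, we get

$$S_1:=\max_{[2\varepsilon,\pi]}|\Phi|\le C(|m|+|c|E)+C\sqrt\rho\,(S+U).$$

Moreover $U\le2\rho S+3S_1+|c|E$ and $S\le S_1+U$. This completes the proof of (8).

### 3.2 The characteristic function

With $c=m=0$, (8) shows that $\lambda-A$ is injective on functions with zero integral. It is therefore invertible there. Let

$$h_\lambda=(\lambda-A)^{-1}w',\qquad d(\lambda)=1-\frac KRh_\lambda(0).$$

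The operator $\mathcal L$ is a rank-one perturbation of $A$. By the Weinstein–Aronszajn formula [8], its eigenvalues in our half-plane are the zeros of $d$, with algebraic multiplicity equal to the order of the zero. The eigenfunctions are the $h_\lambda$.

From now on we take

$$\phi=\frac1s\Big(w+\frac\lambda Rh_\lambda\Big),\qquad c=\frac\lambda s.$$

Since $Tw=w+w'/R$, this solves (6), with $m=1$ and $|c|\le3$. Also $1-K\phi(0)=\lambda d/s$. By (7),

$$\Delta(\lambda):=e^{\pi s}-1-KM=(e^{\pi s}-1)\frac\lambda s\,d(\lambda).\tag{10}$$

The zeros of the analytic function $\Delta$ are thus the eigenvalues, together with one additional zero at $\lambda=0$, where $\Phi=\Psi$.

At a zero, $\Phi(0)=1/K$ and $\Phi(\pi)=e^{\pi s}/K$. By (i) and (5), $E\le e^{2\varepsilon\sigma}+C\rho\,e^{\pi\sigma}/K$. Inserting this in (8) gives $e^{(\pi-2\varepsilon)\sigma}\le CK\le Ce^{\pi R}$. Hence $\operatorname{Re}\lambda\le C_0$ for an absolute constant $C_0$.

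We may therefore stay in the strip $-0.1\le\operatorname{Re}\lambda\le C_0$. There $E\le C$, and so

$$S+U\le C,\qquad|\mu|\le CRe^{-Rx},\qquad e^{\sigma\kappa}(|\mu|+w)\le CR.\tag{11}$$

## 4 Location of the modes that can grow

### 4.1 High frequencies

Let $L$ be a large constant, and suppose that a zero has $\operatorname{Re}\lambda\ge0$ and $|\theta|\ge L^2$. The constants below do not depend on $L$, provided $\rho$ is small in terms of $L$.

Since $|c|\le1$, (9) gives $|M|\le|\int e^{s\kappa}w|+C\rho$. We split this integral using $\Gamma=[2\varepsilon,L\varepsilon]$. On $\Gamma$ we have $\Psi\ge\int_0^{\pi-2\varepsilon}w\ge1-C\rho$, so $w\ge R/2$. Therefore

$$\int_{[0,\pi]\setminus\Gamma}e^{\sigma\kappa}w\le1-\frac{L\rho}2+C\rho .$$

On $\Gamma$, the function $w/\kappa'=R\Psi e^{-Rx}/\kappa'$ is a product of monotone factors. Its size and variation are at most $CRL^2$, by (ii). Integration by parts gives

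$$\Big|\int_\Gamma e^{s\kappa}w\Big|\le\frac{CRL^2}{|s|}\le C\rho .$$

Thus $|M|\le1-L\rho/2+C\rho$. Fix $L$ so large that this is less than $1$. Then $e^{\pi\sigma}<1+K\le e^{\pi R}$, a contradiction. So every zero with $\operatorname{Re}\lambda\ge0$ has $|\theta|<L^2$.

### 4.2 Frequencies up to order $\alpha$

Let $|\theta|\le L^2+2$ and $\ell=\ln(1/\rho)$. As $m=1$, we can write

$$M=e^{\varepsilon s}(1+\rho Q),\qquad Q=\frac1\rho\int\big(e^{s(\kappa-\varepsilon)}-1\big)\mu .\tag{12}$$

From (i), (5) and (11),

$$\int_0^{\pi-2\varepsilon}|\kappa-\varepsilon|\,(|\mu|+w)\le C\varepsilon^2R\int_0^\infty\frac{e^{-Rx}\,dx}{\varepsilon+x}\le C\varepsilon\rho\ell.\tag{13}$$

The interval $J$ contributes $O(1)$ to $Q$. Hence $Q=O(\ell)$ and $M=e^{i\theta}+O(\rho\ell)$.

Define $\gamma(\theta)=(1-\cos\theta)/(K+1)$, so that

$$\frac{|1+Ke^{i\theta}|^2}{(K+1)^2}=1-\frac{2K}{K+1}\gamma(\theta).\tag{14}$$

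A zero with $\operatorname{Re}\lambda\ge0$ has $|1+KM|\ge1+K$, which forces $\gamma(\theta)\le C\rho\ell$.

On the larger set $\gamma(\theta)\le2\rho^{2/3}$ we have $(1+Ke^{i\theta})/(K+1)=e^{i\theta}+O(\rho^{1/3})$. There, by (5),

$$\frac{e^{-\varepsilon\lambda}\Delta(\lambda)}{K+1}=e^{(\pi-\varepsilon)\lambda}-1+O(\rho^{1/3}).\tag{15}$$

Put
$$\omega_k=\frac{2\pi k}{\pi-\varepsilon},\qquad\theta_k=\varepsilon\omega_k.$$
Call an integer $k$ *admissible* if $|\theta_k|\le L^2+1$ and $\gamma(\theta_k)\le\rho^{2/3}$. For such $k$, Rouché's theorem applied to (15) gives exactly one zero in the disc $|\lambda-i\omega_k|<1/20$. It is simple, and

$$\lambda_k=i\omega_k+O(\rho^{1/3}).\tag{16}$$

Conversely, (15) places every zero with $\operatorname{Re}\lambda\ge0$ within $O(\rho^{1/3})$ of some $i\omega_k$. This $k$ is admissible, because $\gamma(\theta_k)\le C\rho\ell$. Finally, $\lambda_0=0$ is a simple zero of $\Delta$, so $0$ is not an eigenvalue.

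## 5 Growth rates from the boundary layer at the firing threshold

Let $k$ be admissible and let $Q_k$ be the value of $Q$ at $\lambda_k$. By (12) and (16), $M=e^{i\theta}(1+\xi)$ with $\xi=\rho(1+Q_k)+O(\rho^{4/3})$. The characteristic equation becomes

$$e^{\pi s}=(1+Ke^{i\theta})\Big[1+\Big(\frac K{K+1}+O(\rho^{1/3})\Big)\xi\Big].$$

We take the logarithm of the modulus, use (14), and subtract the same relation for $k=0$:

$$\pi\operatorname{Re}\lambda_k=\frac K{K+1}\big[\rho(\operatorname{Re}Q_k-Q_0)-\gamma(\theta_k)\big]+O(\rho^{4/3}\ell).\tag{17}$$

To evaluate $\operatorname{Re}Q_k$ uniformly, take any sequence of parameters obeying (2) and any admissible indices. Along a subsequence, $1/K\to q$, $\theta_k\to\vartheta$, and $c$ tends to a limit, still denoted by $c$. Admissibility gives $qe^{i\vartheta}=q$. If $\vartheta\ne0$, then $R/|s|\to0$ and $c=1$.

**Away from the threshold.** Fix $Y\ge3$ and let $B=[Y\varepsilon,\pi-Y\varepsilon]$. On $B$, replace $e^{s(\kappa-\varepsilon)}-1$ in (12) by $s(\kappa-\varepsilon)$. By (i) and (11), this changes $Q$ by $O(1/Y)$. The linear term is

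$$\frac\lambda\rho\int_B(\kappa-\varepsilon)w+\int_B\alpha(\kappa-\varepsilon)\,\Phi\,se^{-sx}dx.$$

The first summand has real part $O(\varepsilon\ell)=o(1)$, by (13). In the second, $\alpha(\kappa-\varepsilon)$ is monotone and $O(1/Y)$, so integration by parts and (11) bound it by $C/Y$. Thus $B$ contributes $O(1/Y)+o(1)$ to $\operatorname{Re}Q_k$.

**Near the threshold.** Use the variable $X$ of (iii). For fixed $0<X<1$, the point $\kappa^{-1}(x)$ is within $O(\varepsilon)$ of $0$. For fixed $X>1$ or $X<0$, it is within $O(\varepsilon)$ of $\pi$. Since $\Phi(\pi)=1/K+M$, (7) and (11) give

$$(\Phi,\Psi)\to\begin{cases}(q,\,q),&0<X<1,\\ (1+q)\,(e^{i\vartheta},\,1),&X>1\text{ or }X<0.\end{cases}$$

Also $e^{-\pi R}\to q/(1+q)$ and $e^{\pi\lambda_k}\to e^{i\vartheta}$. We insert these limits and (iii) into (12), using $\mu/R=e^{-sx}\Phi+ce^{-Rx}\Psi$. With

$$z=1+X,\qquad g=e^{-i\vartheta/z}-1,\qquad b=c+e^{i\vartheta(1-z)},$$

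the integrand of $Q$ with respect to $dX$ converges boundedly, almost everywhere, to

$$q\,g\,b+\mathbf 1_{0<z<1}\,e^{i\vartheta(1-1/z)}\,b+\mathbf 1_{z>2}\;g\,\big(c+e^{i\vartheta(2-z)}\big).\tag{18}$$

The limit of $\operatorname{Re}Q_k$ is obtained by integrating the real part of (18) over $|X|<Y$ and letting $Y\to\infty$.

If $\vartheta=0$, then $g=0$ and the limit is $1+\operatorname{Re}c$. In particular $Q_0\to1$.

If $\vartheta\ne0$, put $v(z)=z+z^{-1}-2$. Since $dz=dv+z^{-2}dz$ and $v(1/z)=v(z)$,

$$\int_1^Y\cos\vartheta v(z)\,dz-\int_0^{Y-2}\cos\vartheta v\,dv\;\longrightarrow\;\int_0^1\cos\vartheta v(z)\,dz .$$

With this identity, (18) gives $\operatorname{Re}Q_k-Q_0\to F(\vartheta)+qG(\vartheta)$, where

$$\begin{aligned}F(\theta)={}&\int_0^1\big[\cos\theta(z^{-1}-1)+2\cos\theta v(z)\big]dz\\&-\int_1^2\cos\theta v(z)\,dz-\int_2^\infty\Big(1-\cos\frac\theta z\Big)dz-1 .\end{aligned}\tag{19}$$

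The term $qG$ comes from $qgb$ and is present only for $\vartheta\in2\pi\mathbb Z\setminus\{0\}$. For these values $\operatorname{Re}(gb)$ is even in $z$, and

$$G(\vartheta)=-\pi|\vartheta|+4\int_0^1\cos\vartheta v(z)\,dz\le4-2\pi^2<0 .$$

### 5.1 Properties of $F$

The function $F$ is even and continuous, with $F(0)=1$. We show that it strictly decreases for $\theta>0$.

The two terms in the first line of (19) are cosine transforms on $(0,\infty)$ of

$$\frac1{(1+y)^2}=\int_0^\infty te^{-(1+y)t}dt,\qquad\frac{v+2}{\sqrt{v(v+4)}}-1=2\int_0^\infty e^{-(v+2)t}\,\mathrm I_1(2t)\,dt,$$

where $\mathrm I_1\ge0$ is the modified Bessel function. Both terms are therefore positive mixtures of the decreasing functions $t/(t^2+\theta^2)$.

The second line of (19) has derivative $\int_1^2v\sin\theta v\,dz-\mathrm{Si}(\theta/2)$. Here $0\le v\le1/2$, so the integral is at most $\min(\theta/4,1/2)$. This is less than the sine integral $\mathrm{Si}(\theta/2)$, and monotonicity follows.

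At $\theta=\pi$, the first integral in (19) is at most $3$ and the second is nonnegative. The third is at least $\pi^2/4-\pi^4/576>2$. So $F(\pi)<0$, and $F$ has a unique positive zero $\theta_*<\pi$. Numerically $\theta_*\approx0.39$; this value is not used in the proofs.

### 5.2 The growth rates

For admissible $k$ with $|\theta_k|\ge\pi$, every limit of $\operatorname{Re}Q_k-Q_0$ is at most $F(\pi)<0$. By (17), these modes decay.

For $|\theta_k|\le\pi$ the term $qG$ is absent. By (16), $\operatorname{Re}(\lambda_k/s)=1-R^2/(R^2+\omega_k^2)+o(1)$. The cases $\vartheta=0$ and $\vartheta\ne0$ thus combine into

$$\operatorname{Re}\lambda_k=\frac{K\rho}{\pi(K+1)}\left[F(\theta_k)-\frac{1-\cos\theta_k}{\beta}-\frac{R^2}{R^2+\omega_k^2}+o(1)\right],\tag{20}$$

where

$$\beta=(K+1)\rho\sim\frac{(K+1)\ln(K+1)}{\pi\alpha}.$$

Since the sequence was arbitrary, the remainder is uniform in $K$ and in admissible $k$ with $|\theta_k|\le\pi$.

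For fixed $K$ and $k\ne0$, the bracket is $4k^2/(R^2+4k^2)+o(1)$. So every harmonic of the single-neuron frequency becomes unstable as $\alpha\to\infty$, and each higher one eventually grows faster than the fundamental.

The mechanism can be read from (18). If every kick reset the neuron exactly, the rate would formally obey

$$\tilde\nu(\tau+\pi)=(K+1)\,\tilde\nu(\tau)\exp\Big(-K\int_\tau^{\tau+\pi}\tilde\nu\Big).$$

Every $\pi$-periodic waveform with the right mean solves this equation, so all harmonics would be neutral. The gain comes from the range $0<z<1$, that is, from neurons with $V>a$. One kick cannot stop them from firing, so inhibition acts with an effective delay $1/a$.

## 6 Number of unstable modes

The function $H(\theta)=F(\theta)-(1-\cos\theta)/\beta$ strictly decreases on $[0,\pi]$. Its unique zero $\Theta=\Theta(\beta)$ satisfies

$$\beta F(\Theta)=1-\cos\Theta,\qquad0<\Theta<\theta_* .\tag{21}$$

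We have $\Theta\sim\sqrt{2\beta}$ as $\beta\to0$, and $\Theta\to\theta_*$ as $\beta\to\infty$. Since $\beta\ge2\rho$, it follows that $\Theta\ge\sqrt\rho/C$. In particular $\alpha\Theta\to\infty$.

Fix a small $\eta>0$ and let $u=1\pm\eta$. As a function of $\beta$, $H(u\Theta)$ is continuous and nonzero. It tends to $1-u^2$ as $\beta\to0$ and to $F(u\theta_*)$ as $\beta\to\infty$. Hence it is bounded away from zero uniformly in $\beta$. By Section 5.2, all admissible modes with $|\theta_k|\ge(1+\eta)\Theta$ decay.

Now let $\eta\Theta\le|\theta_k|\le(1-\eta)\Theta$. Such $k$ are admissible, because $\gamma(\theta_k)\le\rho$ by (21). Also $R/|\omega_k|\le\rho/(\eta\Theta)\to0$. By (20), all these modes grow.

The spacing of the $\theta_k$ is $2\varepsilon(1+o(1))$, and both signs of $k$ count. Letting $\eta\to0$ proves the main result.

**Theorem 1.** *Let $K\ge1$. If $\ln(1+K)/\alpha$ is small enough, Eq. (4) has a unique stationary probability density, and this density is linearly unstable. Every eigenvalue with $\operatorname{Re}\lambda\ge0$ is simple and equals some $\lambda_k$ with $k\ne0$. In the limit (2), uniformly in $K$, these eigenvalues obey (16), (20) and $|\theta_k|\le(1+o(1))\Theta(\beta)$, and*

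$$N_u=(1+o(1))\,\alpha\,\Theta(\beta)\to\infty,\tag{22}$$

*with $\Theta$ defined by (19) and (21). In particular, (3) holds if $\beta\to0$, and $N_u\sim\theta_*\alpha$ if $\beta\to\infty$.*

### 6.1 Relation to the boundary of the diffusion approximation

Let $j=i_0/g_0^2$. According to the estimate of [6], the diffusion approximation requires $K\gg K_{\rm D}=4[\tfrac12\ln(1/j)]^{1/3}j^{-2/3}$. Our small parameter is $j^{1/2}K^{3/4}\ln(1+K)$. So (2) holds whenever $j\to0$ and

$$1\le K=o\big(K_{\rm D}/\ln^{5/3}(1/j)\big).$$

Up to a logarithmic factor, the number of unstable modes therefore diverges throughout the small-current region below $K_{\rm D}$.

## 7 Consequences for model reductions and periodic regimes

The right side of (4) is a bounded quadratic map on continuous functions. The solution at a given time therefore depends smoothly on the initial density near $w$. To use invariant manifolds, we need to control the spectrum of $e^{\tau\mathcal L}$.

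Let $\mathcal S_\tau f(x)=f(x-\tau)$, and expand $e^{\tau(\mathcal L+R)}$ in the Dyson series around $\mathcal S_\tau$. In the first-order term, the rank-one part of $\mathcal L$ gives an integral operator with a continuous kernel. The part $RT$ gives

$$R\int_0^\tau p(y)\,f\big(\kappa^{-1}(y)-r\big)\,dr,\qquad y=x-\tau+r,\quad p=(\kappa^{-1})'.$$

The argument of $f$ has $r$-derivative $p(y)-1$, which vanishes at only two points of the circle. Smoothly cutting out small neighbourhoods of these points changes the operator arbitrarily little in norm. After the cutoff, integration by parts expresses it through a primitive of $f$, so it is compact by the Arzelà–Ascoli theorem.

Thus the first-order term is compact. The higher terms are strong integrals of compact operators and are compact as well [9, Theorem C.7]. Consequently $e^{\tau\mathcal L}-e^{-R\tau}\mathcal S_\tau$ is compact. Outside any disc about the origin of radius greater than $e^{-R\tau}$, the spectrum of $e^{\tau\mathcal L}$ consists of finitely many points $e^{\lambda\tau}$, with $\lambda$ an eigenvalue of $\mathcal L$.

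### 7.1 Lower bound on the dimension of a reduction

We use the strong unstable manifold theorem [10]. Suppose that the spectrum of the derivative of a smooth map at a fixed point is split by a circle of radius greater than one. Then there is a local $C^1$ manifold, tangent to the outer spectral subspace, on which backward iterates converge uniformly to the fixed point. For the time-one map of (4), this gives a manifold $W$ of dimension $N_u$. Near $w>0$, its points are probability densities.

The unstable eigenvalues are distinct, and their eigenfunctions have $h_\lambda(0)=R/K\ne0$. They therefore produce linearly independent perturbations $e^{\lambda\tau}R/K$ of the firing rate. Hence there are times $\tau_1,\dots,\tau_{N_u}\in[0,1]$ such that the numbers $\tilde\nu(\tau_i)-R/K$ are local coordinates on $W$.

Let $\Sigma\subset W$ be the boundary of a small cube $[-\delta,\delta]^{N_u}$ in these coordinates. Move $\Sigma$ backward in time until it lies in a prescribed neighbourhood of $w$. Then apply any continuous map into $\mathbb R^n$ with $n<N_u$. By the Borsuk–Ulam theorem, two antipodal points of $\Sigma$ have the same image. In at least one coordinate, these points differ by $2\delta$. This use of antipodal points is standard in the theory of nonlinear widths [11], and it gives the following.

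**Theorem 2.** *Let $K\ge1$ and let $\ln(1+K)/\alpha$ be small enough. The asynchronous state has an unstable manifold of dimension $N_u$, and there is $\delta=\delta(K,\alpha)>0$ with the following property. Take any $n<N_u$ real order parameters that are continuous in the uniform norm. Then every neighbourhood of $w$ contains two probability densities with identical order parameters whose firing rates differ by $2\delta$ at some later time.*

A model built on these order parameters is thus wrong by at least $\delta$ for some initial states arbitrarily close to $w$. For a circular cumulant model this applies whenever fewer than $N_u/2$ cumulants are kept, whatever the closure.

### 7.2 Oscillations at high multiples of the single-neuron frequency

Fix $K_0>1$. Let $\alpha\to\infty$ and choose positive integers $k$ with

$$2\pi k^2/\alpha\to(K_0+1)\ln(K_0+1).\tag{23}$$

At fixed $\alpha$, we vary the real parameter $K$ near $K_0$. The index $k$ stays admissible. Since $0$ is not an eigenvalue, $w$ is analytic in $K$ by the implicit function theorem. So is the simple eigenvalue $\lambda_k$. The bracket in (20) tends, uniformly near $K_0$, to

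$$1-\frac{(K_0+1)\ln(K_0+1)}{(K+1)\ln(K+1)}.$$

Hence $\operatorname{Re}\lambda_k$ changes sign at an isolated zero $K=K_0+o(1)$. By Theorem 1, all imaginary eigenvalues at that point have modulus at most $(1+o(1))|\lambda_k|$. None of them is a higher integer multiple of $\lambda_k$.

The spectral splitting established above allows a reduction to a finite dimensional centre manifold [12]. There we apply the Hopf theorem of Alexander and Yorke [13]. It yields a branch of nonconstant periodic solutions when the real part of a simple eigenvalue changes sign at an isolated zero, provided neither $0$ nor a higher integer multiple of that eigenvalue is in the spectrum. These conditions have just been checked.

**Theorem 3.** *Let $K_0>1$, let $\alpha\to\infty$, and let $k$ satisfy (23). For large $\alpha$, nonconstant periodic solutions of (4) branch off the asynchronous state at some real $K=K_0+o(1)$. Their angular frequency at the bifurcation point is $2k+o(1)$, while that of an isolated neuron is $2$.*

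## 8 Conclusion

In the strong-kick limit (2), the asynchronous state of the shot-noise model is unstable for every $K\ge1$, and the number of growing modes is given by (22). This proves an asymptotic form of the low in-degree instability observed in [2,3]. It also shows that no reduction of fixed size can follow the departure from the asynchronous state over the whole parameter plane.

The eigenvalues lie close to the imaginary axis and fill a curve after rescaling, as in equations with a large delay [14]. Here the long delay is the free period $\pi/\sqrt I$, and the short time scale is $1/a$. Equation (4) is not a finite system of delay equations, so the curve and the absence of further unstable bands had to be established directly.

These results do not conflict with the accuracy of the two-cumulant model reported in [6] for $i_0/g_0^2\ge0.01$. They are asymptotic and concern the mean field equation only. They bound from below the dimension of any closed set that uniformly attracts a neighbourhood of the asynchronous state, since such a set contains its local unstable manifold. Whether the individual stable regimes are also high dimensional remains open.
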